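# Non-Ergodic Augmented Lagrangian Algorithms Beyond the Smallest Strong Convexity Modulus

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of $f(x)+g(y)$ under a linear constraint, with $f$ and $g$ convex and nonsmooth. Tran-Dinh [1] proved a non-ergodic $\mathcal O(1/k)$ rate, and an $\mathcal O(1/(\mu_1k^2))$ rate when $g$ is $\mu_1$-strongly convex. We show that the smallest modulus does not determine the complexity. Suppose that $g-\frac12\|\cdot\|_Q^2$ is convex for a known matrix $Q$ with eigenvalues $0\le\mu_1\le\mu_2\le\cdots$. Using the same subproblems per iteration, we replace $\mu_1$ by the eigenvalue of index about $k/\log^2k$.

In particular, the $\mathcal O(1/k^2)$ rate survives the loss of strong convexity in $d$ directions. Its constant does not depend on $d$, and it starts after $\mathcal O(d\log^2d)$ iterations. If $\mu_j=\mu_1j^a$, the rate becomes $\mathcal O(1/k^{2+a})$ in every dimension. A lower bound for deterministic methods, valid for every $Q$, shows that this exponent is optimal and that the index is optimal up to the logarithms.

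## 1 Introduction

**Problem statement:** Our subject is the problem
$$
F^\star:=\min_{z=(x,y)}\Big\{F(z):=f(x)+g(y)\ \text{ s.t. }\ s(z):=Ax+By-c=0\Big\},\tag{1}
$$
where $y\in\mathbb R^{\hat p}$, $g(y)=\sum_{i=1}^mg_i(y_i)$, and a bound $L>0$ with $\|B\|\le L$ is known. An *iteration* consists of one proximal augmented Lagrangian subproblem in $x$, one parallel proximal step on the $g_i$, and a fixed number of matrix-vector products.

Theorem 3.2 of [1] requires every $g_i$ to be strongly convex, and its rate is set by the weakest block. One flat direction leaves only the $\mathcal O(1/k)$ rate of [1, Theorem 3.1].

**Our approach:** An alternating step produces a half-space that separates its starting point from the saddle points, with a margin. Curvature confines the solution to an ellipsoid that is long only in the weak directions. We choose the starting points so that the same half-spaces drive a first-order method in the short directions and a cutting-plane method in the long ones. The two costs then add instead of multiplying.

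**Our contribution:**

(a) We give one algorithm that recovers Theorems 3.1 and 3.2 of [1] up to absolute constants, and that replaces $\mu_1$ by $\mu_j$ with $j\asymp k/\log^2k$. It needs no bound on the solution or the multiplier, and its initial penalty is unrestricted.

(b) We deduce the rate $\mathcal O(1/k^2)$ with finitely many flat directions, and the rate $\mathcal O(1/k^{2+a})$ for $\mu_j=\mu_1j^a$.

(c) We prove a lower bound, for every $Q$, that applies to all deterministic methods.

These results count iterations. The rates just quoted use barycenters of truncated Gaussian measures, for which we claim no arithmetic bound. A second option uses only linear algebra and second-order cone programs. It gives the index $\sqrt k/\log^{3/2}k$ and the exponent $2+a/2$. The absolute constants are large and have not been optimized.

**Related work:** Non-ergodic rates for (1) also appear in [2, 3, 4]. Their $\mathcal O(1/k^2)$ results, where present, use a single positive modulus, and [3] adds little-$o$ refinements along subsequences. The orders $1/k$ and $1/k^2$ are optimal for $Q=0$ and $Q=\mu I$, respectively [5]. Recent work proves iterate convergence and refined rates for accelerated augmented Lagrangian methods [6]. The arbitrarily fast outer rates of [7] require a primal map, such as a joint minimization over all variables, that is stronger than our iteration.

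The closest work is on partial strong convexity. Valkonen and Pock [8] and Valkonen [9] obtain mixed rates $\mathcal O(1/k^2)+\mathcal O(1/k)$. In related models, [10, 11] treat $d$ special variables by an outer cutting-plane loop, which multiplies the cost of the inner method by at least $d$. The hybrid methods of [12, 13] combine a first-order bound with a cutting-plane bound in the full dimension. For quadratic problems, deflation removes small eigenvalues [14]. We know of no earlier additive bound for (1) with general $f$ and $g$.

Several of our tools are borrowed. Reading a proximal step as a separating half-space follows [15], and recovering a solution from the cuts follows [16]. Barycenters of log-concave priors are used for learning half-spaces in [17]. Our second option combines the classical perceptron and ellipsoid updates. Restarting under quadratic growth is standard, and our lower bound adapts the constructions of [5, 18].

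**Paper organization:** Section 2 states the assumptions. Section 3 gives the algorithms and their rates, and Section 4 gives two examples. All proofs are in the Supplementary Material.

**Notations:** We write $\|u\|_P^2:=\langle u,Pu\rangle$. For a symmetric matrix $S$, the matrix $[S]_{\ge1}$ is obtained by raising to $1$ every eigenvalue below $1$. For $P\succeq I$ with eigenvalues $p_j$, put $h(P):=\sum_j\lceil\ln p_j\rceil$. This number bounds both $\ln\det P$ and the rank of $P-I$.

## 2 Saddle points and the growth assumption

Define
$$
\mathcal L_\rho(z,\lambda):=F(z)-\langle\lambda,s(z)\rangle+\tfrac\rho2\|s(z)\|^2 .
$$
Fix a starting point $(x^0,y^0,\lambda^0)$ and parameters $\rho_0>0$ and $\gamma_0\ge0$.

**Assumption 2.1.** The functions $f$ and $g$ are proper, closed and convex, and $\mathcal L_0$ has a saddle point $(z^\star,\lambda^\star)$. For a known matrix $Q\succeq0$,
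$$
\mathcal L_{\rho_0}(z,\lambda^\star)-F^\star\ge\tfrac12\|y-y^\star\|_Q^2\qquad\text{for all }z\in\operatorname{dom}F.\tag{2}
$$

Let $\mu_1\le\dots\le\mu_{\hat p}$ be the eigenvalues of $Q$, and put $\mu_j:=\infty$ for $j>\hat p$.

The gap $G(z):=\mathcal L_0(z,\lambda^\star)-F^\star$ is convex and nonnegative, so $Q=0$ is always admissible. Since $A^\top\lambda^\star\in\partial f(x^\star)$ and $B^\top\lambda^\star\in\partial g(y^\star)$, condition (2) holds whenever $g-\frac12\|\cdot\|_Q^2$ is convex. If $g_i$ has modulus $\mu_{g_i}\ge0$, we may therefore take $Q=\operatorname{diag}(\mu_{g_i}I)$.

The initial distance is measured by
$$
\Delta^2:=\rho_0\gamma_0\|x^0-x^\star\|^2+\rho_0^2L^2\|y^0-y^\star\|^2+\|\lambda^0-\lambda^\star\|^2 .
$$
In the notation of [1], with $L_B=L^2$, we have $\Delta^2\le\rho_0R_0^2+\|\lambda^0-\lambda^\star\|^2\le R_d^2$.

## 3 Augmented Lagrangian Algorithms with Localization

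### 3.1 The alternating step and its cut

Put $\eta:=\sqrt{\rho_0\gamma_0}$. One iteration with penalty $\sigma>0$, started at $(\hat x,\hat y,\hat\lambda)$, computes
$$
\begin{cases}
x\in\arg\min_{x'}\big\{f(x')-\langle\hat\lambda,Ax'\rangle+\frac\sigma2\|Ax'+B\hat y-c\|^2+\frac{\eta^2}{2\sigma}\|x'-\hat x\|^2\big\},\\[2pt]
\lambda:=\hat\lambda-\sigma(Ax+B\hat y-c),\\[2pt]
y:=\operatorname{prox}_{g/(\sigma L^2)}\big(\hat y+B^\top\lambda/(\sigma L^2)\big).
\end{cases}\tag{3}
$$
The first line is subproblem (7) of [1].

We use the coordinates $T_\sigma(x,y,\lambda):=(\eta x,\sigma Ly,\lambda)$ and put $u^\star:=T_\sigma(z^\star,\lambda^\star)$. We say that (3) is *applied at* $w:=T_\sigma(\hat x,\hat y,\hat\lambda)$. If $\gamma_0=0$, we omit the first coordinate and assume, as in [1], that the $x$-subproblem is solvable.

With $z=(x,y)$, the *cut* produced by (3) is the affine function
$$
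\ell(u):=\langle v,T_\sigma(z,\lambda)-u\rangle,\qquad v:=\big(\eta(\hat x-x),\ \sigma L(\hat y-y),\ \sigma s(z)\big).
$$
For fixed $\sigma$, call a pair $(z,\ell)$, with $z\in\operatorname{dom}F$ and $\ell$ affine, *certified* if
$$
\sigma G(z)\le\ell(u^\star)\qquad\text{and}\qquad\nabla_\lambda\ell=-\sigma s(z).\tag{4}
$$
Convex combinations of certified pairs are certified, because $G$ is convex and $s$ is affine.

**Lemma 3.1.** *The pair produced by (3) is certified, and $\ell(w)\le-\frac12\|v\|^2$.*

If $v=0$, then (4) shows that $z$ solves (1), and we stop. We assume from now on that this does not occur.

### 3.2 Localization at an additive cost

Define $b(h):=1+h$ for **Option 1** and $b(h):=(1+4h)^2$ for **Option 2**.

---

**Algorithm 1** (Localization with penalty $\sigma$, shape $P\succeq I$, center $o$, radius $r>0$ and margin $\kappa>0$)

1. **Initialization:** Set $b:=b(h(P))$ and $o_1:=o$.
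2. **For** $i=1,\dots,\lceil r^2/(\kappa^2b)\rceil$ perform Steps 3–5.
3. (*Batch*) Set $w_1:=o_i$ and $P_1:=P$. For $j=1,\dots,7b$, apply (3) at $w_j$ to obtain $z_j,\ell_j,v_j$. Put $e_j:=v_j/\|v_j\|$ and choose $w_{j+1}$ as follows.
   - **Option 1.** Let $w_{j+1}$ be the mean of the Gaussian measure $\mathcal N(o_i,\kappa^2P/4)$ conditioned on
   $$K_j:=\{u:\langle e_l,w_l-u\rangle\ge0\text{ for all }l\le j\}.$$
   - **Option 2.** Put $q_j:=\|e_j\|_{P_j}^2$ and
   $$w_{j+1}:=w_j-\frac{\kappa P_je_j}{\sqrt{2\max\{q_j,2\}}},\qquad P_{j+1}:=\begin{cases}P_j,&q_j\le2,\\ \Big[\big(P_j^{-1}+\frac{e_je_j^\top}{q_j\sqrt b}\big)^{-1}\Big]_{\ge1},&q_j>2.\end{cases}$$
4. (*Aggregation*) Choose a convex combination $(z^{(i)},\ell^{(i)})$ of the pairs in the batch that minimizes $\ell^{(i)}(o_i)+\kappa\sqrt b\,\|\nabla\ell^{(i)}\|_P$. If $\nabla\ell^{(i)}=0$, return this pair.
5. (*Center update*) Set $\omega_i:=\kappa\sqrt b/\|\nabla\ell^{(i)}\|_P$ and $o_{i+1}:=o_i+\omega_iP\nabla\ell^{(i)}$.
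6. **Return** the average $(z,\ell)$ of the pairs $(z^{(i)},\ell^{(i)})$ with weights proportional to $\omega_i$.

---

**Proposition 3.2.** *Algorithm 1 uses at most $7(r^2/\kappa^2+b)$ iterations. It returns a certified pair with*
$$
\ell(o)+r\|\nabla\ell\|_P\le\kappa^2/2.\tag{5}
$$

The shape $P$ thus affects the iteration bound only through the additive term $b$.

### 3.3 The complete algorithm and its convergence rates

For $t\ge0$ and $\sigma>0$, define
$$
\rho_t:=4^t\rho_0,\qquad H_t:=\rho_0^2I+\frac{\rho_t}{(33L)^2}\,Q,\qquad P_t(\sigma):=\operatorname{diag}\big(I,\ [\sigma^2H_t^{-1}]_{\ge1},\ I\big).
$$

---

**Algorithm 2** (Non-ergodic augmented Lagrangian algorithm with localization)

1. **Initialization:** Run (3) with penalty $\rho_0$ from $(x^0,y^0,\lambda^0)$, obtaining $z$ and $v$. Set $\bar z_0:=z$ and $r_1:=\|v\|$. Report $\tilde z_0:=z$.
2. **For** $t=1,2,\dots$ perform Steps 3–7.
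3. (*Parameter update*) Choose $\sigma\in\{2^i\rho_0:0\le i\le2t\}$ to minimize $\rho_t/\sigma+b(h(P_t(\sigma)))$. Set $P:=P_t(\sigma)$.
4. (*Center*) Set $o:=T_\sigma(x^0,\check y,\lambda^0)$, where $\check y$ minimizes $\rho_0^2\|y-y^0\|^2+\frac{\rho_t}{(33L)^2}\|y-\bar y_{t-1}\|_Q^2$.
5. (*Localization*) Obtain $(z,\ell)$ from Algorithm 1 with $r:=r_t$ and $\kappa:=r_t\sqrt{\sigma/\rho_t}$.
6. (*Test*) If $\|\nabla\ell\|_P\le\sigma r_t/\rho_t$, set $\bar z_t:=z$ and $r_{t+1}:=r_t$. Otherwise set $\bar z_t:=\bar z_{t-1}$ and $r_{t+1}:=4r_t$.
7. (*Proximal output*) Run (3) with penalty $\rho_t$ from $(\bar z_t,\lambda^0)$. Report its primal output $\tilde z_t$.

---

Let $k_t$ be the total number of iterations (3) used when $\tilde z_t$ is reported, including those inside Algorithm 1. Put $z^k:=\tilde z_t$ for $k_t\le k<k_{t+1}$. We make three remarks.

- The output is non-ergodic in the sense of the proximal option of [1, Algorithm 2]. Averages are used internally, but every reported point comes directly from the $x$-subproblem and $\operatorname{prox}_g$. It is refreshed once per stage.
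- Steps 3 and 4 use the spectral decomposition of $Q$, which is immediate when $Q=\operatorname{diag}(\mu_{g_i}I)$.
- Each batch stores $7b$ pairs and solves a second-order cone program in $7b$ weights. In Option 2, $P_j-I$ has rank at most $h(P)$, so its update reduces to an eigenproblem of order at most $h(P)+1$. None of this work accesses $f$, $g$, $A$ or $B$.

**Theorem 3.3.** *Under Assumption 2.1, for every $t\ge0$,*
$$
|F(\tilde z_t)-F^\star|\le\frac{175\Delta^2+20\Delta\|\lambda^\star\|}{\rho_t}\qquad\text{and}\qquad\|s(\tilde z_t)\|\le\frac{20\Delta}{\rho_t}.\tag{6}
$$
*Moreover, $k_0=1$, and for every $t\ge1$ and every integer $d\ge0$,*
$$
k_t\le14\min\Big\{4^t,\ 66L\sqrt{\rho_t/\mu_{d+1}}\Big\}+16\,t\,b(3dt).\tag{7}
$$

**Corollary 3.4.** *For every $k\ge1$,*
$$
|F(z^k)-F^\star|\le C\Delta(\Delta+\|\lambda^\star\|)\,\mathcal R_k\qquad\text{and}\qquad\|s(z^k)\|\le C\Delta\,\mathcal R_k,
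$$
*where $\mathcal R_k$ can be chosen as follows.*

*(a) For every $Q$, with absolute constants $C,c_0>0$,*
$$
\mathcal R_k=\min\Big\{\frac1{\rho_0k},\ \frac{L^2}{\mu_{j(k)}\,k^2}\Big\}+\frac1{\rho_0k^4}.
$$
*Here $j(k)=\lceil c_0k/\ln^2(k+1)\rceil$ for Option 1, and $j(k)=\lceil c_0\sqrt k/\ln^{3/2}(k+1)\rceil$ for Option 2.*

*(b) If $\mu_j=\mu_1j^a$ for $j\le\hat p$, with $\mu_1,a>0$, then, with constants $C,c_0>0$ depending only on $a$,*
$$
\mathcal R_k=\frac{L^2}{\mu_1k^{\nu}}+\frac{e^{-c_0k}}{\rho_0}.
$$
*Here $\nu=2+a$ for Option 1, and $\nu=2+a/2$ for Option 2.*

In (a), we always have $\mathcal R_k\le2/(\rho_0k)$, which is the rate of [1, Theorem 3.1]. Under the restriction $\rho_0\le\mu_1/(4L^2)$ of [1, Theorem 3.2], we have $\mathcal R_k\le2/(\rho_0k^2)$, which is the rate of that theorem.

### 3.4 A lower bound for every curvature matrix

**Theorem 3.5.** *Fix $Q\succeq0$, numbers $L,R,M>0$, and an integer $K\ge1$ with $2K+2\le\hat p$. Consider a deterministic method that knows $f,g,A,c,Q,L,R,M$ and accesses $B$ through at most $K$ products with $B$ or $B^\top$. There is an instance of (1), with $g-\frac12\|\cdot\|_Q^2$ convex, $\|B\|\le L$, $\|y^\star\|\le R$ and $\|\lambda^\star\|\le M$, on which its output satisfies*
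$$
\|s(z)\|\ge\min\Big\{\frac{LR}{2(K+1)},\ \frac{L^2M}{4\mu_{2K+2}(K+1)^2}\Big\}.
$$

One iteration uses three such products. With $y^0=0$, $\lambda^0=0$, $\gamma_0=0$ and $\rho_0=M/(LR)$, Corollary 3.4(a) gives
$$
\|s(z^k)\|=\mathcal O\Big(\min\Big\{\frac{LR}k,\ \frac{L^2M}{\mu_{j(k)}k^2}\Big\}+\frac{LR}{k^4}\Big).
$$
For Option 1, the leading term therefore matches the lower bound up to constants and the logarithms in the index. In case (b), its leading term matches up to a constant depending only on $a$.

## 4 Examples

The following comparisons concern proved bounds. We report no numerical experiments.

### 4.1 Blocks without strong convexity

Suppose that blocks of total dimension $d\ge1$ are merely convex and that the others are $\mu$-strongly convex. A square-root elastic-net model with $d$ unpenalized coefficients has this form.

Theorem 3.2 of [1] does not apply, and the bounds of [8, 9] retain a $1/k$ term. One could move the flat blocks into $x$, but every iteration would then require a harder joint minimization.

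Corollary 3.4(a) gives $\mathcal R_k\le L^2/(\mu k^2)+1/(\rho_0k^4)$ with the original subproblems. This holds after $\mathcal O(d\log^2(2d))$ iterations for Option 1, and after $\mathcal O(d^2\log^3(2d))$ iterations for Option 2. By Theorem 3.5, a delay of order $d$ is unavoidable.

### 4.2 Graded moduli

Take scalar blocks with $\mu_j=j/\hat p$, put $L=R=M=1$, and ask for accuracy $\varepsilon=1/\hat p$.

| Bound | Order of the iteration count |
|---|---|
| [1, Theorem 3.1] | $\varepsilon^{-1}$ |
| [1, Theorem 3.2] | $(\mu_1\varepsilon)^{-1/2}=\varepsilon^{-1}$ |
| Any product bound $d\,(\mu_{d+1}\varepsilon)^{-1/2}$, $1\le d<\hat p$ | at least $\varepsilon^{-1}$ |
| Cutting-plane bound in the full dimension | at least $\hat p=\varepsilon^{-1}$ |
| Algorithm 2, Option 2 | $\varepsilon^{-4/5}$ |
| Algorithm 2, Option 1 | $\varepsilon^{-2/3}$ |
| Lower bound of Theorem 3.5 | $\varepsilon^{-2/3}$ |

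The gain requires no decay of the singular values of $B$, which may be the identity.

## 5 Conclusion

With the subproblems of [1], the attainable rate after $k$ iterations is governed by the curvature eigenvalue of index about $k$. Weak or missing curvature in a few directions has only an additive cost. We have not removed the logarithms for general spectra, treated an unknown $Q$, or obtained the rates of Option 1 with the elementary computations of Option 2.

---

# Supplementary Material

## A Analysis of the cuts and of Algorithm 1

### A.1 The proof of Lemma 3.1

The optimality conditions of (3) are
$$
A^\top\lambda+\tfrac{\eta^2}\sigma(\hat x-x)\in\partial f(x),\qquad B^\top\lambda+\sigma L^2(\hat y-y)\in\partial g(y).
$$
Since $s(z^\star)=0$, the subgradient inequalities give
$$
F(z)-F^\star\le\langle\lambda,s(z)\rangle+\tfrac{\eta^2}\sigma\langle\hat x-x,x-x^\star\rangle+\sigma L^2\langle\hat y-y,y-y^\star\rangle .
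$$
Subtracting $\langle\lambda^\star,s(z)\rangle$ and multiplying by $\sigma$ gives $\sigma G(z)\le\ell(u^\star)$. The second part of (4) follows from $\nabla\ell=-v$.

Write $v=(v_x,v_y,v_\lambda)$. Then $w-T_\sigma(z,\lambda)=(v_x,\ v_y,\ v_\lambda+Bv_y/L)$. Hence
$$
\ell(w)=-\|v\|^2-\langle v_\lambda,Bv_y\rangle/L\le-\|v\|^2+\|v_\lambda\|\|v_y\|\le-\tfrac12\|v\|^2.\qquad\square
$$

### A.2 The effect of one batch

We use two published inequalities.

- **Grünbaum's inequality for log-concave measures** [19]. If a probability measure has a log-concave density, every closed half-space containing its mean has measure at least $1/e$.
- **Šidák's inequality** [20]. For a centered Gaussian vector $(\xi_j)$ with arbitrary covariance, $\Pr(|\xi_j|\le\kappa\text{ for all }j)\ge\prod_j\Pr(|\xi_j|\le\kappa)$.

**Lemma A.1.** *In Step 4 of Algorithm 1, $\ell^{(i)}(o_i)+\kappa\sqrt b\,\|\nabla\ell^{(i)}\|_P\le\kappa^2/2$.*

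*Proof.* The left side is the maximum of $\ell^{(i)}$ on the ellipsoid $E:=\{u:\|u-o_i\|_{P^{-1}}^2\le\kappa^2b\}$. By the minimax theorem, it equals $\max_{u\in E}\min_j\ell_j(u)$.

Suppose that some $u\in E$ has $\ell_j(u)\ge\kappa^2/2$ for all $j\le7b$. Lemma 3.1 gives
$$
\langle v_j,w_j-u\rangle=\ell_j(u)-\ell_j(w_j)\ge\tfrac12\kappa^2+\tfrac12\|v_j\|^2\ge\kappa\|v_j\|.
$$
Therefore
$$
\langle e_j,w_j-u\rangle\ge\kappa\qquad(1\le j\le7b).\tag{8}
$$
We derive a contradiction for each option. Write $h:=h(P)$.

**Option 1.** Let $\pi:=\mathcal N(o_i,\kappa^2P/4)$. Each new hyperplane passes through the mean of the current conditional measure, which is log-concave. Grünbaum's inequality, applied to both sides of the hyperplane, gives
$$
0<\pi(K_j)\le(1-1/e)^j .
$$
In particular, the conditional means are well defined.

By (8), $K_{7b}$ contains $u+S$, where $S:=\{\xi:|\langle e_j,\xi\rangle|\le\kappa\text{ for all }j\le7b\}$. Put $\pi_0:=\mathcal N(0,\kappa^2P/4)$. Since $S=-S$,
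$$
\pi(u+S)=e^{-2\|u-o_i\|_{P^{-1}}^2/\kappa^2}\int_S\cosh\Big(\frac{4\langle u-o_i,P^{-1}\xi\rangle}{\kappa^2}\Big)\,d\pi_0(\xi)\ge e^{-2b}\,\pi_0(S).
$$
Since $P\succeq I$, the density of $\pi_0$ is at least $(\det P)^{-1/2}$ times the density of $\mathcal N(0,\kappa^2I/4)$. Under the latter measure, each slab defining $S$ has probability greater than $0.95$. Šidák's inequality gives $\pi_0(S)\ge e^{-h/2}\,0.95^{7b}$. Consequently,
$$
e^{-2b-h/2}\,0.95^{7b}\le(1-1/e)^{7b}.
$$
Because $\ln\frac{0.95}{1-1/e}>0.4$, this implies $2.8b\le2b+h/2$. That contradicts $b=1+h$.

**Option 2.** Put $\alpha:=b^{-1/2}=1/(1+4h)$. Call step $j$ *short* if $q_j\le2$, and *long* otherwise. All the matrices $P_j$ satisfy $P_j\succeq I$.

At a long step, put $\tilde P:=(P_j^{-1}+\alpha e_je_j^\top/q_j)^{-1}$. Then
$$
\det\tilde P=\frac{\det P_j}{1+\alpha},\qquad\tilde P^{-1}\preceq I+\tfrac\alpha2e_je_j^\top .
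$$
Thus at most one eigenvalue of $\tilde P$ is below $1$, and it is at least $(1+\alpha/2)^{-1}$. It follows that
$$
\det P_{j+1}\le\frac{1+\alpha/2}{1+\alpha}\det P_j\le e^{-\alpha/4}\det P_j .
$$
Since $\det P_1\le e^h$ and $\det P_j\ge1$, there are at most $4h/\alpha<b$ long steps. Also $\tilde P\preceq P_j$, so the rank of $P_j-I$ never increases.

Now put $\Phi_j:=\|u-w_j\|_{P_j^{-1}}^2/\kappa^2$, so that $\Phi_1\le b$. At a short step, (8) gives
$$
\Phi_{j+1}=\Phi_j-\frac{\langle e_j,w_j-u\rangle}\kappa+\frac{q_j}4\le\Phi_j-\frac12 .
$$
At a long step, put $\tau:=\langle e_j,w_j-u\rangle/(\kappa\sqrt{q_j})$. By (8) and the Cauchy–Schwarz inequality, $0\le\tau\le\sqrt{\Phi_j}$. Since $P_{j+1}\succeq\tilde P$,
$$
\Phi_{j+1}\le\Phi_j-\sqrt2\,\tau+\tfrac12+\alpha\big(\tau-\tfrac1{\sqrt2}\big)^2\le\Phi_j+1+\tau(\alpha\tau-\sqrt2).
$$
If $\Phi_j\le2b$, then $\alpha\tau\le\sqrt2$, and so $\Phi_{j+1}\le\Phi_j+1$.

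There are fewer than $b$ long steps, so induction gives $\Phi_j\le2b$ throughout. As $\Phi_j\ge0$, there are at most $4b$ short steps. The batch therefore has fewer than $5b$ steps, whereas it has $7b$. $\square$

### A.3 The proof of Proposition 3.2

The iteration count is at most $7b\lceil r^2/(\kappa^2b)\rceil\le7(r^2/\kappa^2+b)$. The output is a convex combination of certified pairs, so it is certified.

If the algorithm returns in Step 4, then $\ell$ is constant, and (5) follows from Lemma A.1. Otherwise, that lemma gives $\omega_i\ell^{(i)}(o_i)\le\omega_i\kappa^2/2-\kappa^2b$. For every $u$ we then have
$$
\begin{aligned}
\|u-o_{i+1}\|_{P^{-1}}^2&=\|u-o_i\|_{P^{-1}}^2-2\omega_i\big(\ell^{(i)}(u)-\ell^{(i)}(o_i)\big)+\kappa^2b\\
&\le\|u-o_i\|_{P^{-1}}^2-2\omega_i\big(\ell^{(i)}(u)-\kappa^2/2\big)-\kappa^2b .
\end{aligned}
$$
Summing over the batches gives
$$
2\sum_i\omega_i\big(\ell^{(i)}(u)-\kappa^2/2\big)\le\|u-o\|_{P^{-1}}^2-r^2 .
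$$
Hence $\ell(u)\le\kappa^2/2$ whenever $\|u-o\|_{P^{-1}}\le r$. This is (5). $\square$

## B Analysis of Algorithm 2

**Lemma B.1.** *For every $t\ge0$,*
$$
r_{t+1}\le12\Delta,\qquad\rho_t\|s(\bar z_t)\|\le r_{t+1},\qquad\rho_tG(\bar z_t)\le\tfrac{15}2\Delta\,r_{t+1}.\tag{9}
$$

*Proof.* The initial step is applied at distance $\Delta$ from $u^\star$. By Lemma 3.1,
$$
0\le\rho_0G(\bar z_0)\le-\tfrac12r_1^2+r_1\Delta,\qquad\rho_0\|s(\bar z_0)\|\le r_1 .
$$
In particular $r_1\le2\Delta$, and (9) holds for $t=0$.

Assume (9) for $t-1$. By (2) and $\rho_0\le\rho_{t-1}$,
$$
\|\bar y_{t-1}-y^\star\|_Q^2\le2G(\bar z_{t-1})+\rho_0\|s(\bar z_{t-1})\|^2\le\frac{(180+144)\Delta^2}{\rho_{t-1}}=\frac{1296\Delta^2}{\rho_t}.
$$
The quadratic function in Step 4 equals its nonnegative minimum plus $\|y-\check y\|_{H_t}^2$. Evaluating it at $y^\star$ gives
$$
L^2\|y^\star-\check y\|_{H_t}^2\le\rho_0^2L^2\|y^\star-y^0\|^2+\tfrac{1296}{1089}\Delta^2 .
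$$
The middle block of $P^{-1}$ is at most $H_t/\sigma^2$. Therefore $\delta:=\|u^\star-o\|_{P^{-1}}$ satisfies $\delta^2\le(1+\frac{1296}{1089})\Delta^2$, and so $\delta\le\frac32\Delta$.

Let $(z,\ell)$ be the pair from Step 5, and put $\beta:=\rho_t\|\nabla\ell\|_P/\sigma$. From (4), (5) and $P\succeq I$,
$$
0\le\rho_tG(z)\le\tfrac12r_t^2-r_t\beta+\delta\beta,\qquad\rho_t\|s(z)\|\le\beta.\tag{10}
$$

If the test succeeds, then $\beta\le r_t$. Thus $\rho_t\|s(z)\|\le r_t$ and $\rho_tG(z)\le r_t(r_t/2+\delta)\le\frac{15}2\Delta r_t$. This proves (9).

If the test fails, then $\beta>r_t$, and (10) gives $r_t-\delta\le r_t^2/(2\beta)<r_t/2$. Thus $r_{t+1}=4r_t<8\delta\le12\Delta$. The point $\bar z$ is unchanged, while the penalty and the radius are both multiplied by four. The other two inequalities in (9) are therefore preserved. $\square$

***The proof of Theorem 3.3.*** We first show that
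$$
\mathcal L_{\rho_t}(\tilde z_t,\lambda^0)\le\mathcal L_{\rho_t}(\bar z_t,\lambda^0).\tag{11}
$$
This is an equality for $t=0$. For $t\ge1$, the $x$-update in Step 7 is a proximal minimization of this function. The $y$-update is a proximal gradient step of length $1/(\rho_tL^2)$, and the smooth part has a $\rho_tL^2$-Lipschitz gradient in $y$. Neither update increases the function.

For all $z\in\operatorname{dom}F$,
$$
\rho\big(\mathcal L_\rho(z,\lambda^0)-F^\star\big)+\tfrac12\|\lambda^\star-\lambda^0\|^2=\rho G(z)+\tfrac12\|\rho s(z)+\lambda^\star-\lambda^0\|^2 .
$$
Combining this identity with (9) and (11) gives
$$
\rho_tG(\tilde z_t)+\tfrac12\|\rho_ts(\tilde z_t)+\lambda^\star-\lambda^0\|^2\le90\Delta^2+\tfrac12(13\Delta)^2\le175\Delta^2 .
$$
Both terms on the left are nonnegative. Hence $\rho_t\|s(\tilde z_t)\|\le(\sqrt{350}+1)\Delta\le20\Delta$. The identity $F-F^\star=G+\langle\lambda^\star,s\rangle$ completes the proof of (6).

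We next count iterations. For $\mu\in[0,\infty]$, let $\sigma_\mu$ be the largest candidate in Step 3 with $\sigma_\mu^2\le\rho_0^2+\rho_t\mu/(33L)^2$. Consecutive candidates differ by a factor of two, so
$$
\rho_t/\sigma_\mu\le1+N_t(\mu),\qquad N_t(\mu):=\min\big\{4^t,\ 66L\sqrt{\rho_t/\mu}\big\}.
$$
The eigenvalue $p_j$ of $P_t(\sigma_\mu)$ associated with $\mu_j$ satisfies
$$
p_j=1\quad\text{if }\mu_j\ge\mu,\qquad p_j\le\min\{16^t,\mu/\mu_j\}\quad\text{otherwise}.\tag{12}
$$
By Proposition 3.2 and the minimization in Step 3, for every $\mu$,
$$
k_t-k_{t-1}\le8+7N_t(\mu)+7\,b\big(h(P_t(\sigma_\mu))\big).\tag{13}
$$
Take $\mu=\mu_{d+1}$. Then (12) gives $h(P_t(\sigma_\mu))\le d\lceil t\ln16\rceil\le3dt$. Also $N_{t+1}(\mu)\ge2N_t(\mu)$. Summing (13) yields
$$
k_t\le1+8t+14N_t(\mu_{d+1})+7t\,b(3dt),
$$
which implies (7). $\square$

***The proof of Corollary 3.4.*** Let $k_t\le k<k_{t+1}$. By (6), it suffices to prove $1/\rho_t\le C\mathcal R_k$.

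(a) If $k$ is below an absolute constant, this follows from $\rho_t\ge\rho_0$. If $t+1>2\log_2k$, then $1/\rho_t\le4/(\rho_0k^4)$.

In the remaining case, apply (7) at stage $t+1$ with $d=j(k)-1$. Its second term is $\mathcal O(\log k+d\log^2k)$ for Option 1, and $\mathcal O(\log k+d^2\log^3k)$ for Option 2. For a sufficiently small $c_0$, and $k$ above an absolute constant, this term is at most $k/2$. Hence $N_{t+1}(\mu_{j(k)})>k/28$. This gives both $1/\rho_t\le C/(\rho_0k)$ and $1/\rho_t\le CL^2/(\mu_{j(k)}k^2)$.

(b) At stage $i$, put $Y_i:=(L^2\rho_i/\mu_1)^{1/\nu}$. Let $J:=\lceil Y_i\rceil$ for Option 1 and $J:=\lceil\sqrt{Y_i}\rceil$ for Option 2, and take $\mu=\mu_1J^a$. In both cases $N_i(\mu)\le66Y_i$. By (12) and $J^J/J!\le e^J$,
$$
h(P_i(\sigma_\mu))\le\sum_{j<J}\big(1+a\ln(J/j)\big)\le(1+a)J .
$$
Thus (13) gives $k_i-k_{i-1}\le C_a(1+Y_i)$. The numbers $Y_i$ grow geometrically, so
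$$
k<k_{t+1}\le C_a'(t+1+Y_{t+1}).
$$
Either $Y_{t+1}$ or $t+1$ is therefore at least $k/(2C_a')$. These two cases give the two terms of $\mathcal R_k$. $\square$

## C The proof of the lower bound

Put $q:=K+1$ and $\mu:=\mu_{2q}$. Let $W$ be spanned by orthonormal eigenvectors of $Q$ for $\mu_1,\dots,\mu_{2q}$. Take $f=0$ and $A=0$. Let $g(y):=\frac\mu2\|y\|^2$ on $W$, and $g:=+\infty$ elsewhere. Then $g-\frac12\|\cdot\|_Q^2$ is convex. In general we take $m=1$. If $Q$ is block diagonal, the eigenvectors can be chosen within its blocks, which makes $g$ separable over them.

Fix a unit vector $\psi_1\in\mathbb R^{2q}$, and define
$$
\beta:=\frac1{\sqrt q}\min\Big\{R,\frac{LM}{2\mu q}\Big\},\qquad c:=\frac{L\beta}2\psi_1,\qquad B:=\frac L2\sum_{j=1}^q(\psi_j-\psi_{j+1})\phi_j^\top .
$$
Here $\psi_{q+1}:=0$. The orthonormal families $\phi_1,\dots,\phi_q\in W$ and $\psi_1,\dots,\psi_q\in\mathbb R^{2q}$ are chosen while the method runs. We may assume that it makes exactly $K$ queries.

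At query $j$, proceed as follows.

1. Choose $\phi_j\in W$ orthogonal to the earlier $\phi_l$ and to all vectors previously submitted to $B$.
2. Choose $\psi_{j+1}$ orthogonal to $\psi_1,\dots,\psi_j$ and to all vectors submitted to $B^\top$ so far, including the present query.
3. Answer using the first $j$ terms of the sum defining $B$.

When the method returns $y$, choose $\phi_q\in W$ orthogonal to $y$, to the earlier $\phi_l$, and to all vectors submitted to $B$.

Every choice imposes at most $2K+1<2q$ linear conditions, so it is possible. The terms of index greater than $j$ contribute nothing to query $j$. Hence all answers agree with the final matrix.

The matrix $B$ is $L/2$ times a difference of two contractions, so $\|B\|\le L$. Put
$$
y^\star:=\beta\sum_{j=1}^q\phi_j,\qquad\lambda^\star:=\frac{2\mu\beta}L\sum_{j=1}^q(q+1-j)\psi_j .
$$
Then $By^\star=c$ and $B^\top\lambda^\star=\mu y^\star\in\partial g(y^\star)$, so these vectors give a saddle point. They satisfy $\|y^\star\|=\beta\sqrt q\le R$ and $\|\lambda^\star\|\le2\mu\beta q^{3/2}/L\le M$.

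Finally, $\psi:=\sum_{j=1}^q\psi_j$ satisfies $B^\top\psi=\frac L2\phi_q$, which is orthogonal to the output $y$. Therefore
$$
\|By-c\|\ge\frac{|\langle\psi,By-c\rangle|}{\sqrt q}=\frac{L\beta}{2\sqrt q}=\min\Big\{\frac{LR}{2q},\ \frac{L^2M}{4\mu_{2q}q^2}\Big\}.
$$
This proves Theorem 3.5. $\square$
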